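# The exact value of unlabeled examples for detecting an informative variable

Claude

*Autonomous unpublished manuscript*

**Abstract** A discretization method first has to decide whether a continuous input variable carries any information about the class. This article determines the number of labels that this decision requires. We consider $N$ examples, of which $n$ are labeled, and we assume nothing about the input distribution. Suppose that there are two classes, of probabilities $\pi$ and $1-\pi$, and that some discretization into $k$ intervals removes a fraction $\lambda$ of the class entropy. For $N=o(k)$, we prove that the minimax power at size $\alpha$ is asymptotically

$$\Phi\Big(\tfrac{\sqrt2}{3}\,\pi(1-\pi)\,\lambda^3\,nN^{3/2}k^{-2}-z_\alpha\Big).$$

A simple rank criterion attains this power without knowing $k$, $\lambda$ or $\pi$. We then determine the required number of labels, up to absolute constants, for any number of classes, intervals and unlabeled examples and for any small dependence. This shows exactly when unlabeled examples help detection and when they stop helping.

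**Keywords** Semi-supervised · Discretization · Rank statistics · Minimax testing

## 1 Introduction

Supervised discretization serves two purposes in data preparation. It summarizes an input variable by a list of intervals, and it tells whether the variable deserves to be kept. In the MODL approach [6], a variable is declared uninformative when its best model has a single interval.

Bondu, Boullé and Lemaire [5] extended this approach to unlabeled examples. They measured the smallest number of labels for which their criterion leaves the single-interval model, as a function of the total number $N$ of examples. This number increased, roughly like $\log N$. They also observed no significant gain in prediction, and they asked whether unlabeled examples have any value in non-parametric modeling.

Their curve describes one criterion on one distribution. This article determines the corresponding curve for the best possible method, on all distributions whose information can be exhibited by $k$ intervals. For two classes and a fixed amount of information, the required number of labels starts at order $k^{4/5}$, decreases like $k^2/N^{3/2}$, and levels off at order $\sqrt k$. We obtain the exact constant along the decreasing part, including its supervised end. We also obtain the order of the whole curve for any number of classes and any small dependence. No link is assumed between the input distribution and the classes.

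The article is organized as follows. Section 2 reviews earlier work. Section 3 defines the problem and the criterion, and states the two theorems. Section 4 compares supervised and semi-supervised detection. Section 5 contains the proofs, and Section 6 concludes.

## 2 Related works

This section recalls what is known about unlabeled examples, then about tests based on intervals and ranks.

### 2.1 Unlabeled examples without distributional assumptions

For prediction, several results agree with the experiments of [5]. Knowing the input distribution brings little in the worst case for the usual realizable and agnostic classification models [1,2,12].

Testing behaves differently. For instance, testing whether a function is a union of $k$ intervals is polynomially easier when the input distribution is known [4].

### 2.2 Tests based on intervals and ranks

The closest results are the following.

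- **Two-sample tests on intervals.** Diakonikolas, Kane and Nikishkin [10] compare two unknown distributions that differ by $\varepsilon$ on $k$ intervals. The optimal sample size has order $\max\{k^{4/5}\varepsilon^{-6/5},\sqrt k\,\varepsilon^{-2}\}$. It has order $\sqrt k\,\varepsilon^{-2}$ when one distribution is known [9]. Up to constants, these results correspond to the two ends of our curve for two balanced classes.
- **Randomly merged cells.** Ferreira Pinto and Harms [11] test uniformity on $k$ ordered cells when each boundary is visible with probability $\eta$. They prove the upper bound $\tilde O(\sqrt k\,\varepsilon^{-2}\eta^{-3/2})$ in a range of parameters. The exponent $3/2$ thus appears there, for equal cells and up to logarithms.
- **Known cells.** On a known $k\times J$ table, independence testing has optimal sample size of order $\max\{\sqrt{kJ}\,\varepsilon^{-2},(kJ\max(k,J))^{1/3}\varepsilon^{-4/3}\}$ [8]. Unequal samples on a finite set are treated in [3,8]. In our problem the bounds of the intervals are unknown.
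- **Classical tests.** Comparing adjacent labels goes back to the runs test [17]. Exact Gaussian limits for minimax power are the subject of [14].

We borrow the reduction to ranks from [10], the dyadic decomposition from [9], and the quadratic statistic from [7]. Class splitting and heavy classes come from [8], and paired perturbations from [15]. To our knowledge, the optimal trade-off is new, and so is the exact constant even when every example is labeled.

## 3 A new semi-supervised detection method

This section defines the detection problem, gives an evaluation criterion and states the results.

### 3.1 Discretization models

Let $X$ be a real input and $Y$ a class with $J$ possible values. We observe $n$ copies of $(X,Y)$ and $N-n$ copies of $X$, all independent. The distribution of $X$ is arbitrary and unknown. The null hypothesis is the independence of $X$ and $Y$.

A *discretization* is a partition of the line into at most $k$ intervals $I$. Its *dependence* is

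$$D=\frac12\sum_I\sum_y\big|P(X\in I,Y=y)-P(X\in I)P(Y=y)\big|.\tag{1}$$

For $Y\in\{0,1\}$, put $\pi=P(Y=1)$, $\sigma^2=\pi(1-\pi)$ and $p_I=P(Y=1\mid X\in I)$. An *impurity* is a continuous concave function $\iota$ on $[0,1]$ that vanishes at both ends and is positive inside. The *gain* of the discretization is

$$\Lambda=1-\frac{\sum_IP(X\in I)\,\iota(p_I)}{\iota(\pi)}.\tag{2}$$

For the entropy, $\Lambda$ is the normalized mutual information. The Gini index and the error rate are other examples. For $\iota(p)=\min\{p/\pi,(1-p)/(1-\pi)\}$, the gain is the total variation distance between the two discretized class-conditional distributions, which is the setting of [10].

### 3.2 Evaluation criterion

Consider two classes, and put

$$a=n-n^{2/3},\quad \nu=N-N^{2/3},\quad \rho=a/\nu,\quad R=\rho^2\nu,\quad \beta=1-R^{-1/4}.$$

Draw $N'\sim\mathrm{Poisson}(\nu)$ and $n'\sim\mathrm{Binomial}(N',\rho)$. Keep $n'$ labeled examples and $N'-n'$ other examples, whose labels are hidden. This step discards a vanishing fraction of the data and simplifies the analysis.

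Sort the retained examples, breaking ties at random. Let $\hat\pi$ be the frequency of class 1 among the $n$ labels, and $\hat\sigma^2=\hat\pi(1-\hat\pi)$. Set $\hat V_i=(Y_i-\hat\pi)/\hat\sigma$ if the example of rank $i$ is labeled, and $\hat V_i=0$ otherwise. The criterion is

$$\mathcal C=\frac1{\sqrt{2R}}\Big(\sum_i\hat V_i\hat V_{i+1}-\beta\sum_i\hat V_i\hat V_{i+2}\Big).\tag{3}$$

Independence is rejected when $\mathcal C>z_\alpha$, where $\Phi(z_\alpha)=1-\alpha$ and $\Phi$ is the standard normal distribution function. We do not reject if $N'>N$, $n'>n$ or $\hat\sigma=0$. These events have vanishing probability.

The unlabeled examples enter (3) only through the ranks. They reveal which labeled examples are close to each other.

### 3.3 Main results

**Theorem 1** *Fix $\alpha,\pi,\lambda\in(0,1)$ and an impurity. Consider two classes with $P(Y=1)=\pi$, and call a distribution an alternative if it has a discretization of gain at least $\lambda$. Let $k\to\infty$, with $n\le N$, $N/k\to0$ and*

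$$\frac{\sqrt2}{3}\,\pi(1-\pi)\,\lambda^3\,\frac{nN^{3/2}}{k^2}\longrightarrow z\in(0,\infty).\tag{4}$$

*(a) The test (3) has asymptotic size $\alpha$. Its smallest power over the alternatives is at least $\Phi(z-z_\alpha)-o(1)$.*

*(b) For every test of size at most $\alpha+o(1)$, the smallest power over the alternatives is at most $\Phi(z-z_\alpha)+o(1)$. This holds even if the test knows $k$, $\lambda$ and $\pi$.*

**Theorem 2** *There are absolute constants $c_0,C_0,\varepsilon_0>0$ with the following property. Let $k,J\ge2$, $0<\varepsilon\le\varepsilon_0$ and $1\le n\le N$. Put*

$$n^*(N)=\max\Big\{\frac{\sqrt{kJ}}{\varepsilon^2},\ \frac{(kJ^2)^{1/3}}{\varepsilon^{4/3}},\ \frac{\sqrt J\,k^2}{\varepsilon^3N^{3/2}}\Big\}.\tag{5}$$

*Consider testing independence against the existence of a discretization of dependence at least $\varepsilon$, with unknown class probabilities. A test with both error probabilities at most $1/3$ exists if $n\ge C_0n^*(N)$. No such test exists if $n\le c_0n^*(N)$.*

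## 4 Comparison: semi-supervised versus supervised detection

This section reads the two theorems in three situations.

### 4.1 Every example is labeled

Taking $N=n$ in Theorem 2 gives the sample size

$$n\asymp\max\big\{\sqrt{kJ}\,\varepsilon^{-2},\ (kJ^2)^{1/3}\varepsilon^{-4/3},\ k^{4/5}J^{1/5}\varepsilon^{-6/5}\big\}.$$

For $J=2$ this is the rate of [10]. Theorem 1 supplies the constant: a power $1-\alpha'>\alpha$ requires

$$n\sim\Big(\frac{3(z_\alpha+z_{\alpha'})}{\sqrt2\,\sigma^2\lambda^3}\Big)^{2/5}k^{4/5}.$$

The first sum in (3) is then essentially the runs statistic. The second sum has a negative sign because, under the hardest alternatives, labels two ranks apart are negatively correlated. Lemma 5 shows that they carry as much information as adjacent labels.

### 4.2 Unlabeled examples are unlimited

The third term of (5) is at most the first once $N\ge k\varepsilon^{-2/3}$. The lower bound for the first two terms holds with a known input distribution. Therefore $k\varepsilon^{-2/3}$ unlabeled examples are as useful as this knowledge, up to constants.

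The largest saving in labels is a factor of order

$$\max\big\{1,\ (k\varepsilon^{8/3}/J)^{3/10}\big\}.$$

It is bounded when $k$ is bounded, as in the two-interval experiment of [5].

### 4.3 Both kinds of examples are limited

In the range of Theorem 1, the required number of labels is

$$n\sim\frac{3(z_\alpha+z_{\alpha'})}{\sqrt2\,\sigma^2\lambda^3}\cdot\frac{k^2}{N^{3/2}}.$$

Doubling the size of the data set with unlabeled examples thus divides the required number of labels by $2\sqrt2$.

## 5 Theoretical results

This section first reduces the problem to ranks. Theorem 1(a) then follows from an extremal inequality and a martingale argument. One likelihood expansion gives both Theorem 1(b) and the necessity of the third term of (5). The last two subsections prove Theorem 2.

The letters $c,C$ denote positive constants. They may depend on the fixed parameters in the proof of Theorem 1, and they are absolute in the proof of Theorem 2.

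### 5.1 Reduction to ranks

Write $X=Q(U)$, where $Q$ is the quantile function and $U$ is uniform on $[0,1]$. Let $p(u)$ be the distribution of $Y$ given $X=Q(u)$. For two classes, we identify it with the probability of class 1.

Sorting by $X$ with random tie-breaking amounts to sorting by $U$. Every discretization of $X$ gives a discretization of $U$ with the same dependence and gain. Our tests only compare inputs, so their analysis may assume $X=U$.

The *word* of a sample is its sorted sequence of labels, with a blank for each unlabeled example. A *rank test* depends only on the word. The next lemma adapts the argument of [10].

**Lemma 1** *For every test $\psi$ and every $\eta>0$, there is a rank test $\psi'$ with the following property. For each $p$, there are distributions $P_G$, $G\ge1$, such that*

$$\limsup_{G\to\infty}|E_{P_G}\psi-E_p\psi'|\le\eta.$$

*They have the same class probabilities as $p$, and satisfy independence if $p$ is constant. Each discretization of $U$ has a counterpart under $P_G$ whose dependence and gain converge to their values under $p$.*

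*Proof* Take integers $x_1<\dots<x_N$ and a word $w$. Let $\psi(x,w)$ be the rejection probability on the inputs $x_i$ with this word, averaged over independent uniform offsets in $[0,1)$ and over the orders of presentation. Color the set $x$ by the vector $(\lfloor\psi(x,w)/\eta\rfloor)_w$.

There are finitely many colors. By Ramsey's theorem, there is an infinite set $b_0<b_1<\cdots$ of integers whose $N$-subsets all have the same color. Define $\psi'(w)=\psi(x,w)$ for one such subset $x$.

Under $P_G$, let $X=b_{\lfloor GU\rfloor}+GU-\lfloor GU\rfloor$. Draw $Y$ from the average of $p$ over the cell of length $1/G$ that contains $U$. These averages converge to $p$ in $L^1$, so the distribution of the word, the dependence and the gain converge. The examples fall in distinct cells with probability at least $1-N^2/G$. Given distinct cells and the word, the two rejection probabilities differ by at most $\eta$. □

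Lower bounds can therefore be proved for rank tests, provided that the alternatives exceed $\lambda$ or $\varepsilon$ strictly.

In the *Poisson experiment* $(\nu,\rho)$, the inputs form a Poisson process of rate $\nu$ on $[0,1]$, and each is labeled independently with probability $\rho$. The subsample of Sect. 3.2 follows this experiment, outside an event of vanishing probability.

### 5.2 Power of the criterion

An informative variable forces every approximate primitive of $p-\pi$ to have a minimal energy. This is the origin of the constant in (4).

**Lemma 2** *Suppose that a discretization has gain at least $\lambda$. Put $h=p-\pi$. If $H$ is absolutely continuous and $\int_0^1|H'-h|\le\delta$, then*

$$\int_0^1H^2\ge\frac{\sigma^2\lambda^2(\sigma^2\lambda-6\delta)}{3k^2}.$$

*Proof* Concavity gives

$$\frac{\iota(x)}{\iota(\pi)}\ge1-\frac{(x-\pi)_+}{1-\pi}-\frac{(\pi-x)_+}{\pi}.$$

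We have $D=\sum_I|\int_Ih|$. Since $\int_0^1h=0$, the positive and negative integrals each contribute $D/2$. Hence $\Lambda\le D/(2\sigma^2)$, and $D\ge D_0:=2\sigma^2\lambda$.

Put $t=D_0/(2k)$ and $w=\min(H^2,t^2)$. For $x\le y$,

$$\int_x^y\min(s^2,t^2)\,ds\ge t^2(y-x)-\tfrac43t^3.$$

Apply this to the values of $H$ at the two ends of each interval. Summing gives

$$\int_0^1w|H'|\ge t^2(D_0-\delta)-\tfrac43kt^3=t^2(D_0/3-\delta).\tag{6}$$

In the other direction, $h$ takes values in $[-\pi,1-\pi]$. By convexity, $|h|\le2\sigma^2+(1-2\pi)h$, with equality at the two extreme values. Moreover,

$$\Big|\int_0^1wH'\Big|\le t^2|H(1)-H(0)|\le t^2\delta,$$

so $|\int wh|\le2t^2\delta$. It follows that

$$\int_0^1w|H'|\le\int_0^1w|h|+t^2\delta\le2\sigma^2\int_0^1H^2+3t^2\delta.$$

Comparison with (6) gives $2\sigma^2\int H^2\ge t^2(D_0/3-4\delta)$, which is the claim. □

Assume the conditions of Theorem 1. Then $R\sim n^2/N\asymp(k/N)^4\to\infty$, and $R\le a\le n$.

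Let $f=(p-\pi)/\sigma$ on $[0,1]$ and $f=0$ elsewhere. Define

$$\mathcal Kf(u)=\int_0^\infty\nu e^{-\nu t}f(u+t)\,dt,\qquad g=\mathcal Kf.$$

Norms and inner products are those of $L^2(\mathbb R)$. The operator $\mathcal K$ contracts the $L^1$, $L^2$ and $L^\infty$ norms. In particular, $\|g\|\le\|f\|\le1$.

Define $V_i$ like $\hat V_i$, with the true $\pi$ and $\sigma$. Put $C_j=\sum_iV_iV_{i+j}$ and $\mu=E(C_1-\beta C_2)/\sqrt{2R}$.

**Lemma 3** *We have $EC_1=R\|g\|^2$ and*

$$\mu=\sqrt{R/2}\,\Big((1-\beta)\|g\|^2+2\beta\|g-\mathcal Kg\|^2\Big).\tag{7}$$

*Proof* Continue the Poisson process $U_1<U_2<\cdots$ beyond 1, with $V_i=0$ there and $V_0=0$. Let $\mathcal F_i$ be generated by the first $i$ examples. The spacings are independent exponential variables, so

$$E[V_{i+j}\mid\mathcal F_i]=\rho\,\mathcal K^jf(U_i),\qquad EC_j=R\langle f,\mathcal K^jf\rangle.$$

We have $g'=\nu(g-f)$ and $\langle g',g\rangle=0$. Thus $\langle f,\mathcal Kf\rangle=\|\mathcal Kf\|^2$, and the same identity holds for every function of $L^2$. Applied to $g$, it gives $\|g-\mathcal Kg\|^2=\|g\|^2-\|\mathcal Kg\|^2$. By polarization,

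$$\langle f,\mathcal Kg\rangle+\|g\|^2=2\langle g,\mathcal Kg\rangle=2\|\mathcal Kg\|^2.$$

Hence $\langle f,\mathcal K^2f\rangle=\|g\|^2-2\|g-\mathcal Kg\|^2$, which gives (7). □

**Lemma 4** *Consider any sequence of functions $p$ with mean $\pi$. If $\mu\to\infty$, then $\mathcal C\to\infty$ in probability. If $\mu$ is bounded, then $\|g\|\to0$ and $\mathcal C-\mu$ converges in distribution to a standard normal variable.*

*Proof* We treat in turn the estimation of $\pi$, the variance and the limit distribution.

*Estimation of $\pi$.* Let $A_i$ indicate that example $i$ is labeled. Then $\hat V_i=(\sigma/\hat\sigma)(V_i-\theta A_i)$, with $\theta=O_P(n^{-1/2})$.

Given the number of examples, the terms of $\sum_i(A_i-\rho)V_{i+j}$ are orthogonal. The same holds for $\sum_iV_i(A_{i+j}-\rho)$. Both sums have second moment at most $CR$. Also, $\rho\sum_iV_i=O_P(\sqrt R)$ and $\sum_iA_iA_{i+j}=O_P(R)$. Since $R\le n$, we obtain

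$$\sum_i\hat V_i\hat V_{i+j}=(\sigma/\hat\sigma)^2\big(C_j+O_P(1)\big).$$

As $\hat\sigma\to\sigma$ in probability, it suffices to study $(C_1-\beta C_2)/\sqrt{2R}$.

*Variance.* Write $C_j=M_j+\Gamma_j$, where

$$M_j=\sum_{i\ge1}V_{i+1-j}\big(V_{i+1}-\rho g(U_i)\big),\qquad \Gamma_1=\rho\sum_iV_ig(U_i),$$

$$\Gamma_2=\rho\sum_iV_i\big(g(U_{i+1})-\mathcal Kg(U_i)\big)+\rho\sum_iV_i\,\mathcal Kg(U_i).$$

Each $M_j$ is a sum of martingale differences, and $EM_j^2\le C\rho\,E\sum_iV_i^2\le CR$.

The first sum in $\Gamma_2$ is also a martingale, with variance at most $C\rho^3\nu\int\mathcal K(g^2)$. The other two sums are linear statistics of a marked Poisson process, with variances at most $C\rho^3\nu\|g\|^2$. Therefore

$$\operatorname{Var}\Gamma_j\le CR\|g\|^2,\qquad \operatorname{Var}C_j\le CR.$$

Chebyshev's inequality settles the case $\mu\to\infty$.

*Limit distribution.* If $\mu$ is bounded, (7) gives $\|g\|^2=O(R^{-1/4})$. The fluctuations of $\Gamma_j$ are then $o_P(\sqrt R)$. It remains to study

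$$M_1-\beta M_2=\sum_iW_i\big(V_{i+1}-\rho g(U_i)\big),\qquad W_i=V_i-\beta V_{i-1}.$$

The variable $Z=(Y-\pi)/\sigma$ satisfies $Z^2=1+(1-2\pi)Z/\sigma$. Hence, for $U_i\le1$,

$$\operatorname{Var}(V_{i+1}\mid\mathcal F_i)=\rho\Big(1+O\big(|g(U_i)|+e^{-\nu(1-U_i)}\big)\Big).$$

This variance vanishes for $U_i>1$. Given the positions, the expectation of $W_i^2$ is at most $C\rho$. The predictable quadratic variation is therefore

$$\rho\sum_{U_i\le1}W_i^2+O_P(R\|g\|+1)=\rho(1+\beta^2)\sum_iV_i^2-2\beta\rho C_1+o_P(R).$$

Now $\sum_iV_i^2=a(1+o_P(1))$, $\rho a=R$ and $C_1=o_P(R)$. The variation divided by $2R$ thus tends to 1 in probability. The increments are bounded and $R\to\infty$. Under these two conditions, the martingale central limit theorem [13, Corollary 3.1] gives the standard normal limit. □

*Proof of Theorem 1(a)* Under independence, $f=0$ and $\mu=0$ for every input distribution. Lemma 4 gives the size.

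Take any sequence of alternatives, and a subsequence on which $\mu$ converges in $[0,\infty]$. If the limit is infinite, the power tends to 1. Otherwise $\|g\|\to0$. The functions

$$H_1=-\sigma g/\nu,\qquad H_2=-\sigma(g-\mathcal Kg)/\nu$$

have derivatives $\sigma(f-g)$ and $\sigma(f-2g+\mathcal Kg)$. Lemma 2 applies to both, with $\delta=3\|g\|\to0$. Thus $\|g\|^2$ and $\|g-\mathcal Kg\|^2$ are both at least $(1-o(1))\nu^2\sigma^2\lambda^3/(3k^2)$. By (7),

$$\mu\ge(1-o(1))\sqrt{2R}\,\frac{\nu^2\sigma^2\lambda^3}{3k^2}\longrightarrow z.$$

Lemma 4 gives the stated power. □

### 5.3 Optimality of the criterion

We build random alternatives from two independent ingredients.

- A random function $\phi$ on $[0,1]$, bounded in absolute value by $b\ge1$. It has integral zero, satisfies $E\phi(u)=0$, and is nonzero with probability at most $q$. Put $F(u)=\int_0^u\phi$ and $e_\phi=E\int_0^1F^2$.
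- A random function $v$ of the class, with mean 0 and variance 1 under the class probabilities $(\pi_y)$. Put $\gamma=E(\sum_y\pi_yv(y)v'(y))^2$, where $v'$ is an independent copy.

Divide $[0,1]$ into $B$ equal blocks, and each block into $K$ equal cells. Each cell receives an independent copy of $(\phi,v)$. At relative position $u$ in the cell, class $y$ has probability $\pi_y(1+\phi(u)v(y))$. Our choices will make this quantity nonnegative.

In the Poisson experiment, we reveal the word of each block separately, which can only help a rank test. The blocks are independent. Let $L$ be the likelihood ratio of one block under the random alternative with respect to independence. If the block has $m$ examples and $A$ is the set of its labeled ranks, then

$$L=1+\sum_{\emptyset\ne S\subseteq A}c_S,\qquad c_S=E\prod_{i\in S}\phi_i\,v_i(y_i).\tag{8}$$

Here $\phi_i$ and $v_i$ are the value of $\phi$ and the copy of $v$ at the example of rank $i$. The expectation is over the positions and the random alternative. Write $E_0$ for expectation under independence. The functions $c_S$ are orthogonal under $E_0$, since each is centered in every one of its variables.

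**Lemma 5** *For each $m$, we have $c_S=0$ if $|S|=1$, and*

$$(E_0c_S^2)^{1/2}\le q\sqrt\gamma\,b^mm^3K^{-2}\quad\text{if }|S|\ge2.\tag{9}$$

*Suppose moreover that $v$ is deterministic. For fixed $m$ and $K\to\infty$,*

$$c_S=\big(m(m-1)e_\phi\kappa_SK^{-2}+O(K^{-3})\big)\prod_{i\in S}v(y_i).\tag{10}$$

*Here $\kappa_S\in[0,1]$ for $S=\{i,i+1\}$, $\kappa_S=-1$ for $S=\{i,i+2\}$, and $\kappa_S=0$ otherwise.*

*Proof* Condition on the number of examples in every cell. The expectation in (8) then factorizes over the cells.

A cell containing exactly one element of $S$ contributes zero, since $E\phi(u)=0$. A cell with exactly two examples, both in $S$, contributes the factor $EF(1)^2=0$. A nonzero term therefore requires every cell that meets $S$ to contain at least three examples, at least two of them in $S$.

The probability that some cell has at least three examples is at most $m^3K^{-2}$. A cell with $j\ge2$ elements of $S$ contributes a scalar of absolute value at most $qb^j$, times a function of the labels. The squared norm of this function is $E(\sum_y\pi_yv(y)v'(y))^j\le\gamma\le1$. The triangle inequality gives (9).

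For (10), the patterns that occupy at most $m-3$ cells have probability $O(K^{-3})$. The only other patterns that contribute have three consecutive ranks in one cell and every other example alone. Each of them has probability

$$\binom K{m-2}\frac{m!}{6K^m}=\frac{m(m-1)}{6K^2}+O(K^{-3}).$$

Three sorted uniform points have density 6 on $u_1<u_2<u_3$. Integration, with $F(1)=0$, gives

$$E\phi(u_1)\phi(u_2)=E\phi(u_2)\phi(u_3)=3e_\phi,\qquad E\phi(u_1)\phi(u_3)=-6e_\phi.$$

The product of all three values has expectation $EF(1)^3=0$. An adjacent pair lies in at most two consecutive triples, and a pair at distance two lies in exactly one. This proves (10). □

*Proof of Theorem 1(b)* We first construct alternatives that nearly attain Lemma 2, then find the limit of their likelihood ratio.

*Construction.* Fix $\lambda'\in(\lambda,1)$, a small $\eta>0$ and a large integer $\ell$. Let $T$ be the continuous triangular wave of mean zero and period $\lambda'/\ell$, with slope $1-\pi$ on a fraction $\pi$ of each period and slope $-\pi$ on the rest. Its mean square is $(\sigma^2\lambda'/\ell)^2/12$.

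Let $\chi$ vanish at 0 and on $[\lambda',1]$, equal $1-\eta$ on $[\eta,\lambda'-\eta]$, and be linear in between. For a phase $\theta$ uniform over one period, set

$$\phi(u)=\frac1\sigma\frac{d}{du}\big(\chi(u)T(u+\theta)\big),\qquad v(y)=\frac{y-\pi}\sigma.$$

Then $p=\pi+\sigma\phi$. For large $\ell$ we have $|\chi'T|\le\eta\min(\pi,1-\pi)$, so $p\in[0,1]$. The function $\phi$ has integral zero and pointwise mean zero, and

$$e_\phi\le\sigma^2\lambda'^3/(12\ell^2).\tag{11}$$

Cut each cell at $\eta$, at $\lambda'-\eta$ and at the corners of the wave between these points. This uses at most $2\ell+3$ intervals per cell. On a fraction $\lambda'-2\eta$ of the cell, $p$ is constant on each interval and within $\eta$ of 0 or 1. On the rest, its average is within $2\eta/(1-\lambda')$ of $\pi$. By concavity and continuity of $\iota$, the gain exceeds $\lambda$ if $\eta$ is small enough, independently of $\ell$.

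*Likelihood ratio.* Fix $\tau>0$. For the lower bound, we take

$$B=\lceil(N+N^{2/3})/\tau\rceil,\quad \nu=\tau B,\quad \rho\nu=n+n^{2/3},\quad K=\Big\lfloor\frac{k}{(2\ell+3)B}\Big\rfloor.$$

The discretization above has at most $k$ intervals, and $K\to\infty$. With probability tending to 1, the experiment contains at least $N$ examples and $n$ labels. A rank test for the original problem can then be run on a random subsample.

The number $m$ of examples in a block is $\mathrm{Poisson}(\tau)$. By orthogonality,

$$E_0(L-1)^2=E\sum_{|S|\ge2}\rho^{|S|}E_0c_S^2.$$

Condition (4) shows that $B\rho^2K^{-4}$ converges. By (10), with (9) for dominated convergence, $BE_0(L-1)^2$ tends to a limit $z'^2$. Since $\sum_S\kappa_S^2\le2m$, (11) gives

$$z'^2\le2e_\phi^2\,Em^5\,\lim B\rho^2K^{-4}\le z^2\Big(\frac{\lambda'}\lambda\Big)^6\Big(1+\frac3{2\ell}\Big)^4\frac{Em^5}{\tau^5}.\tag{12}$$

Each $c_S$ is a scalar multiple of $\prod_{i\in S}v(y_i)$. Hence (9) also gives $|L-1|\le C^mK^{-2}\mathbf 1\{|A|\ge2\}$, and

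$$BE_0(L-1)^4=O(B\rho^2K^{-8})\to0.$$

It follows that the sum of the $L-1$ over the blocks is asymptotically $\mathcal N(0,z'^2)$. The sum of their squares tends to $z'^2$ and their largest absolute value tends to 0, in probability. The total log-likelihood ratio therefore converges to $\mathcal N(-z'^2/2,z'^2)$ under independence.

By the Neyman–Pearson lemma and Le Cam's third lemma [16], a test of asymptotic size $\alpha$ then has average power at most $\Phi(z'-z_\alpha)+o(1)$. The smallest power is at most this average, and Lemma 1 extends the bound to all tests. Finally, the right side of (12) is arbitrarily close to $z^2$ when $\lambda'$ is close to $\lambda$ and $\ell,\tau$ are large. □

### 5.4 Any number of classes: lower bound

We prove the second assertion of Theorem 2. Recall that two product distributions are close in total variation when the sum of the $\chi^2$ divergences of their factors is small.

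*The first two terms.* Let $X$ be uniform, so that unlabeled examples carry no information. Form $J'=\lfloor J/2\rfloor$ pairs of classes and $k'=\lfloor k/2\rfloor$ equal cells. Put $w=10n/J'$.

Each pair is either light, with weight $w$, or heavy, with weight 1. If $w\ge1/200$, all pairs are light. Otherwise each is independently heavy with probability $w$. The probability of a pair is proportional to its weight and does not depend on $X$.

Under the null hypothesis, the two classes of each pair are equally likely. Under the alternative, the classes of a light pair have relative probabilities $(1\pm\xi\delta)/2$ on the left half of a cell, and the opposite ones on the right half. Here $\delta=500\varepsilon$, and the signs $\xi$ are independent over pairs and cells.

By Markov's inequality, with probability at least $0.98$ the light pairs have total weight at least $5n$ and the heavy pairs at most $1000n$. The half-cells then have dependence at least $\delta/402>\varepsilon$.

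Give each pair a Poisson number of labeled examples, with mean equal to its weight. This yields at least $n$ examples with probability $0.99$, and the pairs are independent. For a light pair with $m$ examples, the divergence is

$$\chi_m^2=E(1+\delta^2\zeta)^m-1,$$

where $\zeta$ is the average of $k'$ independent signs. It vanishes for $m\le1$.

Let $\theta_m$ be the probability that a pair is light, given $m$. For $m\ge2$, Bayes' rule gives $\theta_m\le ew$ when heavy pairs are allowed. In both cases $\theta_m\le200\min(1,w)$. The divergence for one pair is therefore

$$\sum_mP(m)\theta_m^2\chi_m^2\le200\min(1,w)\big(Ee^{w\delta^2\zeta}-1\big)\le200\min(1,w)\big(e^{w^2\delta^4/(2k')}-1\big).$$

The sum over the pairs is small whenever

$$\min\Big\{\frac{n^2\varepsilon^4}{kJ},\ \frac{n^3\varepsilon^4}{kJ^2}\Big\}$$

is small. The first two terms of (5) are thus necessary.

*The third term.* We may assume $N\le k\varepsilon^{-2/3}$, since otherwise the first term is larger. We may also assume $N\ge c\sqrt k\,\varepsilon^{-2}$, by the preceding bound. For small $\varepsilon_0$, these inequalities make $k$ large.

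Use the construction of Sect. 5.3 with $2J'$ equally likely classes. On each pair of classes, let $v$ take the values $\xi$ and $-\xi$, with independent signs. Then $\gamma=1/J'$. Take

$$\nu=B=10N,\qquad \rho=n/N,\qquad K=\Big\lfloor\frac{k}{200\varepsilon N}\Big\rfloor\ge1,\qquad q=\frac{k}{6BK}\le7\varepsilon.$$

With probability $1-q$, let $\phi=0$. Otherwise the cell is *active*, and $\phi$ equals a random sign on its left half and the opposite sign on its right half.

With probability at least $0.99$, between $k/8$ and $k/4$ cells are active. Their halves and the gaps between them form at most $k$ intervals, with dependence at least $k/(16BK)>\varepsilon$. The experiment contains at least $N$ examples and $n$ labels with probability $0.99$.

Here $m$ is $\mathrm{Poisson}(1)$ and $b=1$. Orthogonality and (9) give

$$BE_0(L-1)^2\le CB\rho^2q^2\gamma K^{-4}\le C\,\frac{n^2N^3\varepsilon^6}{Jk^4}.$$

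If this is small, the two error probabilities of every rank test sum to more than $3/4$. Lemma 1 completes the lower bound. □

### 5.5 Any number of classes: upper bound

Assume $n\ge C_0n^*(N)$, with $C_0$ large. The test builds several partitions without looking at labels, then tests independence on each. It reserves $\lfloor n/2\rfloor$ labeled examples for the second task.

Let $M$ be the largest power of two not exceeding $\min(N/6,\,2500k/\varepsilon)$. Use $M-1$ unreserved inputs to cut $[0,1]$ into $M$ cells. Let $m_0$ be the smaller of $M$ and $2^{\lceil\log_2k\rceil}$. For each $j\ge0$ with $m_j=2^jm_0\le M$, let $\mathcal P_j$ merge the cells into $m_j$ consecutive groups of $M/m_j$ cells.

Take a further $\mathrm{Poisson}(M)$ number of unreserved inputs. Let $\mathcal P_*$ split each of the $M$ cells at one of the new inputs it contains, chosen uniformly, if there is one.

For an interval $I$, put

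$$d(I)=\frac12\sum_y\big|P(U\in I,Y=y)-|I|\pi_y\big|,\qquad \mathcal E(\mathcal P)=\sum_{I\in\mathcal P}d(I)^2.$$

The quantity $d(I)$ is the norm of a vector-valued measure, and $d(I)\le|I|$.

**Lemma 6** *Under an alternative, with probability at least $0.95$, either $\mathcal E(\mathcal P_*)\ge cM\varepsilon^3/k^2$, or $\mathcal E(\mathcal P_j)\ge\varepsilon^2/(32m_0(j+1)^4)$ for some $j$.*

*Proof* Fix a discretization of dependence at least $\varepsilon$. Each of its intervals consists of a union of whole cells and at most two fragments of cells.

Suppose first that the values of $d$ on these unions sum to at least $\varepsilon/2$. Decompose each union into maximal members of the partitions $\mathcal P_j$. A union uses at most two members of each level $j\ge1$, so at most $2m_0$ members of each level are used in total. The Cauchy–Schwarz inequality gives

$$\varepsilon/2\le\sum_j\sqrt{2m_0\mathcal E(\mathcal P_j)}.$$

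Since $\sum_j(j+1)^{-2}<2$, the second conclusion holds.

Otherwise, the values $h_i$ of $d$ on the fragments sum to at least $\varepsilon/2$. Let $\omega_i$ be $1/M$ plus the length of the cell containing fragment $i$. The cell containing a fixed point has expected length at most $2/M$, so $E\sum_i\omega_i\le6k/M$. Outside an event of probability $0.02$, we have $\sum_i\omega_i\le600k/M$, and every cell has length at most $3\log M/M$. Condition on cells with these properties.

Let $H(u)$ be the value of $d$ on the interval from the left end of the cell of $u$ to $u$. It is 1-Lipschitz within each cell. At one end of fragment $i$ we have $H\ge h_i/2$, and the fragment has length at least $h_i$. The integral of $H^2$ over the fragment is thus at least $h_i^3/64$.

Let $\Xi$ be the sum of $H^2$ over the splitting points, so that $\mathcal E(\mathcal P_*)\ge\Xi$. In a cell of length $w$, the splitting point has density $(1-e^{-Mw})/w\ge1/(w+1/M)$. Hölder's inequality gives

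$$E\Xi\ge\frac1{64}\sum_i\frac{h_i^3}{\omega_i}\ge\frac{(\sum_ih_i)^3}{128k\sum_i\omega_i}\ge c\,\frac{M\varepsilon^3}{k^2}.$$

The cells contribute independently, each at most $(3\log M/M)^2$. By Chebyshev's inequality,

$$P(\Xi<E\Xi/2)\le C\,\frac{k^2\log^2M}{M^3\varepsilon^3}.$$

Since $\varepsilon/2\le\sum_i\omega_i$, we have $M\le1200k/\varepsilon$. The definition of $M$ then forces $M>N/12$. Moreover $N^{5/2}\ge nN^{3/2}\ge C_0k^2/\varepsilon^3$. The last probability is therefore at most $C\log^2N/(C_0\sqrt N)\le0.01$. □

*End of the proof of Theorem 2* Put $r=n/1000$ and $t=\min(J,r)$.

We first split the frequent classes, as in [8]. Draw a $\mathrm{Poisson}(t)$ number of reserved labels. If class $y$ occurs $s_y$ times, split it at random into $1+s_y$ equally likely subclasses. This leaves $d$ unchanged. Since $E[1/(1+s_y)]\le1/(t\pi_y)$, with probability $0.98$ there are at most $101J$ subclasses and their squared probabilities sum to at most $100/t$.

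The moments of uniform spacings give $E\sum_{I\in\mathcal P_j}|I|^2\le2/m_j$. With probability $0.98$, this sum is at most $C(j+1)^2/m_j$ for every $j$, and the corresponding sum for $\mathcal P_*$ is at most $C/M$.

For a given partition, let $\mathbf p$ be the joint distribution of the interval and the subclass, and $\mathbf q$ the product of its marginals. Under independence, $\mathbf p=\mathbf q$. On the above events, $\|\mathbf p-\mathbf q\|_2^2\ge c\,\mathcal E(\mathcal P)/J$. With Lemma 6, we thus have $\|\mathbf q\|_2\le b$ for every partition, and under an alternative $\|\mathbf p-\mathbf q\|_2\ge\eta$ for at least one, where $b$ and $\eta$ are as follows.

| Partition | $b$ | $\eta^2$ |
|---|---|---|
| $\mathcal P_j$ | $C(j+1)/\sqrt{m_jt}$ | $c\,\varepsilon^2/(m_0J(j+1)^4)$ |
| $\mathcal P_*$ | $C/\sqrt{Mt}$ | $c\,M\varepsilon^3/(Jk^2)$ |

Draw independent samples of $\mathrm{Poisson}(r)$ size from $\mathbf p$ and $\mathbf q$. A draw from $\mathbf q$ pairs the input of one reserved example with the label of another. The same examples serve for all partitions. With counts $A_i$ and $A'_i$, use the statistic of [7],

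$$Z=\sum_i\big((A_i-A'_i)^2-A_i-A'_i\big).$$

Writing $\Delta=\|\mathbf p-\mathbf q\|_2$, the Poisson moments give $EZ=r^2\Delta^2$ and

$$\operatorname{Var}Z=2r^2\|\mathbf p+\mathbf q\|_2^2+4r^3\sum_i(\mathbf p_i-\mathbf q_i)^2(\mathbf p_i+\mathbf q_i)\le2r^2(2b+\Delta)^2+4r^3\Delta^2(2b+\Delta).$$

Reject independence if $Z>r^2\eta^2/2$ for some partition. Suppose that $\Delta=0$ or $\Delta\ge\eta$. Chebyshev's inequality and $1/\eta\le b/\eta^2+1/b$ bound the error probability of this comparison by $C(b/\eta^2+1/b)/r$. The sum of these bounds over all partitions is at most

$$\frac Cn\Big(\frac{J\sqrt k}{\varepsilon^2\sqrt t}+\sqrt{Mt}+\frac{Jk^2}{\varepsilon^3M^{3/2}\sqrt t}\Big).\tag{13}$$

The first term is small by the first term of (5) if $t=J$, and by the second if $t=r$. The second term is small because $Mt\le2500kJ/\varepsilon$.

The third term is at most the first if $M\ge k\varepsilon^{-2/3}$. Otherwise $M>N/12$ and $n<12k\varepsilon^{-2/3}$. The inequality $n^2\ge C_0^2kJ\varepsilon^{-4}$ then gives $J\le12n/C_0^2$, so $t=J$. The third term of (13) is then small by the third term of (5).

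For large $C_0$, (13) is at most $0.1$. The Poisson draws exceed the available examples with probability at most $0.02$. After adding the other exceptional events, both error probabilities remain below $1/3$. □

## 6 Conclusion

This article answers the question of Bondu, Boullé and Lemaire for the first decision made by a discretization method. Unlabeled examples help to detect an informative variable without any assumption on the input distribution. The saving is unbounded exactly when $k\varepsilon^{8/3}/J$ is unbounded. It follows the law $n\propto N^{-3/2}$ and ends when $N$ reaches the order $k\varepsilon^{-2/3}$.

For two classes and $N=o(k)$, the exact minimax power is the same for the entropy, the Gini index and every other impurity. It is attained by sorting the examples and comparing labels one and two ranks apart.

The gains concern variables with many intervals, and we have not evaluated them on real data. The exact constant remains open for more than two classes, and for $N$ of order $k$ or larger.
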